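\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate{label=(\roman*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\MM{\mathcal{M}}
\newcommand\HH{\mathcal{H}}
\newcommand\ZZ{\mathcal{Z}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\dom{\operatorname{dom}}
\newcommand\supp{\operatorname{supp}}
\newcommand\wstar{\stackrel{\star}{\rightharpoonup}}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\dual[2]{\langle#1,#2\rangle}

\title{Second-order conditions for non-uniformly convex integrands:\\ a layer-cake proof}
\author{Claude}
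\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the no-gap second-order conditions of D.~and G.~Wachsmuth for non-uniformly convex integral functionals. It includes the strict twice epi-differentiability in the space of measures and the formula for the second subderivative. A layer-cake formula writes the second-order difference quotient as an integral of $L^1$-distances to order intervals. The lower estimate, the recovery sequences, and the quadratic growth are all read off from this identity. No duality theory for integral functionals is needed, and two hypotheses of the original epi-differentiability theorem can be dropped.
\end{abstract}

\noindent\textbf{MSC (2020):} 49J52, 49J53, 49K30

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:problem}
\text{Minimize}\quad F(x)+G(x)\qquad\text{w.r.t. }x\in L^1(\lambda),
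\qquad\text{where}\quad G(x)=\int_\Omega g(x)\dd\lambda .
\end{equation}
The measure $\lambda$ is the Lebesgue measure on a non-empty, bounded, open set $\Omega\subset\R^d$, and the functional $F$ is smooth. The convex integrand $g$ may have kinks and affine pieces, and it may take the value $+\infty$. Bang-bang and bang-off-bang control problems have this form.

D.~and G.~Wachsmuth \cite{WW22} regard \eqref{eq:problem} as a problem in the space of measures $\MM(\Omega)=C_0(\Omega)^\star$ and prove two main results at a point $\bar x$ with $\bar w=-F'(\bar x)$. According to \cite[Theorem~4.14]{WW22}, quadratic growth in $L^1(\lambda)$ is equivalent to
\[
F''(\bar x)\mu^2+G''(\bar x,\bar w;\mu)>0\qquad\forall\mu\in\MM(\Omega)\setminus\{0\},
\]
where $G''$ is the weak-$\star$ second subderivative. According to \cite[Theorem~4.13]{WW22}, $G$ is strictly twice epi-differentiable, and $G''$ is the sum of a volume integral and a surface integral over level sets of $\bar w$. Our aim is a short, self-contained proof of both theorems.

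We first recall the background. Sufficient conditions for bang-bang control of partial differential equations go back to \cite{Casas}. Growth in $L^1(\lambda)$, and test directions that are measures, were introduced in \cite{CWW}. For $g$ the indicator function of $[-1,1]$, the gap to the necessary conditions was closed in \cite{CW18}.

The proof for general $g$ in \cite{WW22} goes through the functional $J(w)=\int_\Omega g^\star(w)\dd\lambda$ on $C_0(\Omega)$. One shows that $J$ is twice epi-differentiable and conjugates its second subderivative by a theorem of Rockafellar \cite{Roc71}. The result is identified with $G''$ by difference quotients of $\partial J$, a weighted approximation, and a density lemma from \cite{CW20}. The growth of $G$ is obtained separately, by dualizing a descent lemma for $J$.

Among later works, \cite{BW} refines the abstract optimality conditions, \cite{WWalter} applies the same duality method to the Radon norm, and \cite{WW25} strengthens the differentiability result for the signum function contained in \cite{WW22}. Bang-bang problems in arbitrary dimensions are the subject of \cite{W26}, which we know only through its citation in \cite{FJ}. We are not aware of a second proof of \cite[Theorem~4.13]{WW22}.

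Our proof rests on one identity. Let $p$ be the right derivative of $g^\star$ and put $u_\tau=p(\bar w+\tau)$ for $\tau\in\R$. At a stationary point $\bar x$,
\begin{equation}\label{eq:idea}
G(x)-G(\bar x)-\dual{\bar w}{x-\bar x}
=\int_0^\infty\operatorname{dist}_{L^1(\lambda)}\bigl(x,[u_{-\tau},u_\tau]\bigr)\dd\tau ,
\end{equation}
where $[u_{-\tau},u_\tau]$ is the set of functions lying between $u_{-\tau}$ and $u_\tau$. After rescaling, the end points of these intervals converge to measures. The lower estimate for $G''$ is then Fatou's lemma, and the matching upper estimate is dominated convergence. Quadratic growth holds because the intervals have diameter $O(\tau)$. Thus neither the second-order analysis of $J$, nor the conjugation theorem, nor the density and descent lemmas are needed. We use only textbook facts from measure theory and convex analysis.

Several ingredients are known. The scalar identity behind \eqref{eq:idea} is a form of the mixture representation of Bregman distances used in statistics \cite{Schervish,RW,EGJK}. Formula \eqref{eq:chi} below is a form of the integral representation of the $\chi^2$-divergence \cite{LV,RW}. Lemma~\ref{lem:dq} is a one-sided variant of \cite[Theorem~3.20]{WW22}, for which we give a direct proof. The idea of using difference quotients of $p$ as recovery sequences is from \cite[Lemma~4.5]{WW22}. The compactness argument for Theorem~\ref{thm:nogap} is that of \cite[Section~4]{CW18} and \cite[Section~2]{WW22}. Our contribution is to compute the weak-$\star$ epi-limit from \eqref{eq:idea}, treating positive and negative parts separately.

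Section~\ref{sec:layer} fixes the setting and establishes \eqref{eq:idea}. The limit of the rescaled end points is computed in Section~\ref{sec:dq}. Section~\ref{sec:main} contains the two main results, Theorem~\ref{thm:epi} (strict twice epi-differentiability) and Theorem~\ref{thm:nogap} (no-gap conditions). An example follows in Section~\ref{sec:example}.

\section{A layer-cake formula for integral functionals}\label{sec:layer}

We write $\norm{\cdot}$ for the total variation norm on $\MM(\Omega)$ and identify $x\in L^1(\lambda)$ with the measure $x\lambda$. Positive and negative parts of numbers, functions, and measures are denoted by subscripts, as in $\mu=\mu_+-\mu_-$. The functional $G$ is extended by $+\infty$ to $\MM(\Omega)\setminus L^1(\lambda)$. The following assumption is in force throughout.

\begin{assumption}[standing assumptions]\label{asm:standing}\leavevmode
\begin{enumerate}
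\item The function $g\colon\R\to(-\infty,\infty]$ is convex and lower semicontinuous, and its conjugate is
\[
j(r):=g^\star(r)=j_0(r)+\sum_{i=1}^m a_i\abs{r-b_i},
\]
with $a_i>0$ and distinct $b_i\in\R$. The function $j_0\in C^1(\R)$ has a locally Lipschitz derivative, and for all $r,s\in\R$ there is a finite limit
\[
j_0''(r;s):=\lim_{t\searrow0}\frac{2}{t^2}\bigl(j_0(r+ts)-j_0(r)-tj_0'(r)s\bigr).
\]
\item A point $\bar x\in\dom(G)$ and a function $\bar w\in C^1(\Omega)\cap C_0(\Omega)$ are given.
\end{enumerate}
\end{assumption}

Let $\ZZ:=\bigcup_{i=1}^m\{\bar w=b_i\}$, and let $a\colon\ZZ\to\R$ take the value $a_i$ on $\{\bar w=b_i\}$. In \cite[Assumption~4.12]{WW22}, the following two conditions are imposed together:
\begin{gather}
\nabla\bar w\ne0\quad\text{on }\ZZ,\tag{R}\label{eq:R}\\
\exists C,\eta>0:\quad\sum_{i=1}^m\lambda(\{\abs{\bar w-b_i}\le\tau\})\le C\tau\qquad\forall\tau\in[0,\eta].\tag{S}\label{eq:S}
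\end{gather}
Each of our theorems needs just one of them. Under \eqref{eq:R}, the set $\ZZ$ is a relatively closed $C^1$-hypersurface in $\Omega$. Hence either condition implies $\lambda(\ZZ)=0$.

\begin{definition}[second subderivative, strict twice epi-differentiability]
For $t>0$ and $h,\mu\in\MM(\Omega)$, let
\begin{align*}
Q_t(h)&:=\frac{G(\bar x+th)-G(\bar x)-t\dual{\bar w}{h}}{t^2/2},\\
G''(\bar x,\bar w;\mu)&:=\inf\Bigl\{\liminf_{k\to\infty}Q_{t_k}(h_k)\Bigm| t_k\searrow0,\ h_k\wstar\mu\Bigr\}.
\end{align*}
We call $G$ \emph{strictly twice epi-differentiable} at $\bar x$ for $\bar w$ if, for each $\mu\in\MM(\Omega)$ and each sequence $t_k\searrow0$, there are $h_k\wstar\mu$ with $\norm{h_k}\to\norm{\mu}$ and $Q_{t_k}(h_k)\to G''(\bar x,\bar w;\mu)$.
\end{definition}

The right derivative of the convex function $j$ is
\begin{equation}\label{eq:p}
p(r)=j_0'(r)+\sum_{i=1}^m a_i\bigl(2\chi_{[b_i,\infty)}(r)-1\bigr).
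\end{equation}
It is non-decreasing, locally bounded, and continuous except at the points $b_i$. We set $u_\tau:=p(\bar w+\tau)\in L^\infty(\lambda)$ for $\tau\in\R$.

\begin{lemma}[layer-cake formula]\label{lem:layer}
Suppose that $\lambda(\ZZ)=0$ and $\bar w\in\partial G(\bar x)$. Then $\bar x=u_0$, and
\begin{equation}\label{eq:layer}
G(x)-G(\bar x)-\dual{\bar w}{x-\bar x}
=\int_0^\infty\bigl(\norm{(x-u_\tau)_+}+\norm{(u_{-\tau}-x)_+}\bigr)\dd\tau
\qquad\forall x\in L^1(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Since $g=j^\star$, we have for all $r,y\in\R$
\begin{align*}
g(y)-ry+j(r)
&=\sup_{\sigma\in\R}\bigl(\sigma y-j(r+\sigma)+j(r)\bigr)
=\sup_{\sigma\in\R}\int_0^\sigma\bigl(y-p(r+\tau)\bigr)\dd\tau\\
&=\int_0^\infty\Bigl(\bigl(y-p(r+\tau)\bigr)_++\bigl(p(r-\tau)-y\bigr)_+\Bigr)\dd\tau .
\end{align*}
The last step uses the monotonicity of $p$. If $y\ge p(r)$, then the second positive part vanishes, only $\sigma\ge0$ matters, and the supremum is approached by integrating for as long as the non-increasing integrand is positive. The case $y<p(r)$ is symmetric.

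Insert $r=\bar w(\omega)$ and $y=x(\omega)$, and integrate over $\Omega$. By Tonelli's theorem, the right-hand side of \eqref{eq:layer} equals $G(x)-\dual{\bar w}{x}+\int_\Omega j(\bar w)\dd\lambda$. It vanishes at $x=u_0$, and $\bar w\in\partial G(\bar x)$ says that it is minimal at $x=\bar x$. So it vanishes at $\bar x$, which gives \eqref{eq:layer}. It also follows that $u_{-\tau}\le\bar x\le u_\tau$ a.e.\ along a sequence $\tau\searrow0$. Since $u_{\pm\tau}\to u_0$ outside $\ZZ$, we obtain $\bar x=u_0$.
\end{proof}

We now rescale. For $t>0$, a bounded continuous function $z\ge0$ on $\Omega$, and $h\in L^1(\lambda)$, define
\[
D_t^\pm z:=\pm\frac{p(\bar w\pm tz)-p(\bar w)}{t}\ge0,
\qquad
E_t^\pm(h):=\int_0^\infty\norm{(h-D_t^\pm s)_+}\dd s ,
\]
where the number $s$ is read as a constant function. Both maps are non-decreasing with respect to the pointwise order. With $x=\bar x+th$ and $\tau=ts$, formula \eqref{eq:layer} becomes
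\begin{equation}\label{eq:split}
\tfrac12Q_t(h)=E_t^+(h)+E_t^-(-h)\qquad\forall h\in L^1(\lambda).
\end{equation}

\section{Difference quotients of the subgradient}\label{sec:dq}

In view of \eqref{eq:split}, we need the limit of $D_t^\pm z$ as $t\searrow0$. This is the only step in which the geometry of $\ZZ$ enters. Assuming \eqref{eq:R}, we define
\[
\kappa^\pm:=j_0''(\bar w;\pm1),\qquad
\rho^\pm:=\kappa^\pm\lambda+\frac{2a}{\abs{\nabla\bar w}}\,\HH^{d-1}|_\ZZ ,
\]
where $\HH^{d-1}|_\ZZ$ is the Hausdorff measure restricted to $\ZZ$. The function $j_0$ is convex: its derivative is continuous and, by \eqref{eq:p}, non-decreasing on each component of $\R\setminus\{b_1,\dots,b_m\}$. Thus $\kappa^\pm\ge0$. Moreover, $\kappa^\pm$ is bounded because $j_0'$ is locally Lipschitz. Consequently, $\rho^\pm$ are non-negative Borel measures which are finite on compact subsets of $\Omega$. Their total mass may be infinite.

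\begin{lemma}\label{lem:dq}
Suppose that \eqref{eq:R} holds. For every bounded continuous $z\ge0$ and every $\psi\in C_c(\Omega)$,
\begin{equation}\label{eq:dq}
\lim_{t\searrow0}\int_\Omega\psi\,D_t^\pm z\dd\lambda=\int_\Omega\psi z\dd\rho^\pm .
\end{equation}
If $z\in C_c(\Omega)$, this holds for all $\psi\in C(\Omega)$.
\end{lemma}

\begin{proof}
By \eqref{eq:p},
\[
D_t^\pm z=\pm\frac{j_0'(\bar w\pm tz)-j_0'(\bar w)}{t}+\sum_{i=1}^m\frac{2a_i}{t}\chi_{A_{i,t}^\pm},
\]
where $A_{i,t}^+=\{0<b_i-\bar w\le tz\}$ and $A_{i,t}^-=\{0\le\bar w-b_i<tz\}$.

For the first term, we use a classical property of convex functions, cf.\ \cite{Roc00}. Fix $r\in\R$ and put $\kappa:=j_0''(r;\pm1)$. The function $\phi(\tau):=j_0(r\pm\tau)-j_0(r)\mp\tau j_0'(r)$ is convex and equals $\kappa\tau^2/2+o(\tau^2)$ as $\tau\searrow0$. Hence, for fixed $\theta\in(-1,1)$,
\[
\theta\,\frac{\phi'(\tau)}{\tau}\le\frac{\phi((1+\theta)\tau)-\phi(\tau)}{\tau^2}\to\kappa\theta\Bigl(1+\frac\theta2\Bigr).
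\]
Dividing by $\theta\ne0$ and letting $\theta\to0$ from either side shows $\phi'(\tau)/\tau\to\kappa$. Thus the first term tends to $\kappa^\pm z$ pointwise. It is uniformly bounded for $t\le1$, so it converges in $L^1(\lambda)$.

To prove \eqref{eq:dq}, it remains to show for each $i$ that
\begin{equation}\label{eq:kink}
\frac1t\int_{A_{i,t}^\pm}\psi\dd\lambda\to\int_{\{\bar w=b_i\}}\frac{\psi z}{\abs{\nabla\bar w}}\dd\HH^{d-1}.
\end{equation}
If $\supp\psi$ does not meet $\{\bar w=b_i\}$, both sides vanish for small $t$. By a partition of unity, \eqref{eq:R}, and the inverse function theorem, we may therefore assume that $\supp\psi$ lies in an open set on which, after a permutation of coordinates,
\[
\Psi(\omega):=\bigl(\omega_1,\dots,\omega_{d-1},\pm(b_i-\bar w(\omega))\bigr)
\]
is a $C^1$-diffeomorphism. Put $f:=(\psi/\abs{\partial_d\bar w})\circ\Psi^{-1}$ and $\zeta:=z\circ\Psi^{-1}$, both extended by zero, so that $f\in C_c(\R^d)$. The substitution $\Psi(\omega)=(y,t\sigma)$ turns the left-hand side of \eqref{eq:kink} into
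\[
\int_{\R^{d-1}}\int_0^\infty f(y,t\sigma)\,\chi_{\{\sigma\le\zeta(y,t\sigma)\}}\dd\sigma\dd y ,
\]
with a strict inequality in the case of the lower sign. These integrands are uniformly bounded and vanish outside a fixed bounded set. For $\sigma\ne\zeta(y,0)$, they converge to $f(y,0)\chi_{\{\sigma<\zeta(y,0)\}}$. The integrals thus tend to $\int_{\R^{d-1}}f(y,0)\zeta(y,0)\dd y$. This is the right-hand side of \eqref{eq:kink}, since the graph $y\mapsto\Psi^{-1}(y,0)$ has the area element $(\abs{\nabla\bar w}/\abs{\partial_d\bar w})\dd y$. (For $d=1$, the variable $y$ is absent.)

Finally, $D_t^\pm z$ vanishes outside $\supp z$. If this set is compact, we may multiply any $\psi\in C(\Omega)$ by a cut-off function that equals $1$ on it.
\end{proof}

\section{Second-order analysis in the space of measures}\label{sec:main}

Condition \eqref{eq:R} is assumed in Sections~\ref{sec:lower} and~\ref{sec:recovery}. Lemma~\ref{lem:dq} suggests that the limit of $E_t^\pm$ is
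\[
E_0^\pm(\mu):=\int_0^\infty\norm{(\mu-s\rho^\pm)_+}\dd s,\qquad\mu\in\MM(\Omega).
\]
Here $\mu-s\rho^\pm$ is a signed measure with finite positive part. The Lebesgue decomposition $\mu=v\rho^\pm+\nu$ with $\nu\perp\rho^\pm$ gives
\[
\norm{(\mu-s\rho^\pm)_+}=\int_\Omega(v-s)_+\dd\rho^\pm+\norm{\nu_+}.
\]
Integrating over $s$, we find
\begin{equation}\label{eq:chi}
E_0^\pm(\mu)=E_0^\pm(\mu_+)=
\begin{cases}
\frac12\int_\Omega z^2\dd\rho^\pm&\text{if }\mu_+=z\rho^\pm\text{ with }z\in L^1(\rho^\pm),\\
+\infty&\text{if }\mu_+\not\ll\rho^\pm.
\end{cases}
\end{equation}
The next two lemmas hold for either sign, and we omit the superscript $\pm$ in their proofs.

\subsection{The lower estimate}\label{sec:lower}

\begin{lemma}\label{lem:lower}
If $t_k\searrow0$ and $L^1(\lambda)\ni h_k\wstar\mu$, then $\liminf_{k\to\infty}E_{t_k}^\pm(h_k)\ge E_0^\pm(\mu)$.
\end{lemma}

\begin{proof}
For $s>0$ and $\psi\in C_c(\Omega)$ with $0\le\psi\le1$, Lemma~\ref{lem:dq} with $z\equiv s$ gives
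\[
\norm{(h_k-D_{t_k}s)_+}\ge\int_\Omega\psi\,(h_k-D_{t_k}s)\dd\lambda\to\int_\Omega\psi\dd(\mu-s\rho).
\]
By the regularity of Radon measures, the supremum of the limit over all such $\psi$ is $\norm{(\mu-s\rho)_+}$. Now apply Fatou's lemma in the variable $s$.
\end{proof}

\subsection{Recovery sequences}\label{sec:recovery}

It is enough to recover non-negative measures.

\begin{lemma}\label{lem:recovery}
Let $t_k\searrow0$, and let $0\le\mu\in\MM(\Omega)$ satisfy $E_0^\pm(\mu)<\infty$. Then there are $0\le h_k\in L^1(\lambda)$ with
\[
h_k\wstar\mu,\qquad\norm{h_k}\to\norm{\mu},\qquad E_{t_k}^\pm(h_k)\to E_0^\pm(\mu).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, we have $\mu=z\rho$ with $0\le z\in L^1(\rho)\cap L^2(\rho)$.

If $z\in C_c(\Omega)$, take $h_k:=D_{t_k}z$. Lemma~\ref{lem:dq} gives $h_k\wstar\mu$ and, with $\psi\equiv1$, also $\norm{h_k}\to\norm{\mu}$. Since $p$ is monotone, $(D_tz-D_ts)_+=D_tz-D_t\min(z,s)$. As $\min(z,s)\in C_c(\Omega)$, the same lemma yields
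\[
\norm{(h_k-D_{t_k}s)_+}\to\int_\Omega\bigl(z-\min(z,s)\bigr)\dd\rho=\norm{(\mu-s\rho)_+}.
\]
The left-hand side is at most $\sup_k\norm{h_k}$ and vanishes for $s\ge\max z$. Dominated convergence gives $E_{t_k}(h_k)\to E_0(\mu)$.

For general $z$, choose $0\le f_n\in C_c(\Omega)$ with $f_n\to z+z^2$ in $L^1(\rho)$, and define $0\le z_n\in C_c(\Omega)$ by $z_n+z_n^2=f_n$. Then $\abs{z_n-z}+\abs{z_n^2-z^2}=\abs{f_n-z-z^2}$. Hence $\norm{z_n\rho-\mu}\to0$ and $E_0(z_n\rho)\to E_0(\mu)$. Let $(\psi_l)$ be dense in the unit ball of $C_0(\Omega)$, put $h_{k,n}:=D_{t_k}z_n$, and consider the errors
\[
e_{k,n}:=\sum_{l=1}^\infty2^{-l}\abs{\dual{\psi_l}{h_{k,n}-\mu}}
+\bigl|\norm{h_{k,n}}-\norm{\mu}\bigr|
+\bigl|E_{t_k}(h_{k,n})-E_0(\mu)\bigr| .
\]
The first case shows $\lim_n\lim_ke_{k,n}=0$. If $n_k$ minimizes $e_{k,n}$ over $n\le k$, then $\limsup_ke_{k,n_k}\le\lim_ke_{k,n}$ for every $n$, so $e_{k,n_k}\to0$. The sequence $h_k:=h_{k,n_k}$ is therefore bounded and has the required properties.
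\end{proof}

\subsection{The second subderivative of $G$}

\begin{theorem}[strict twice epi-differentiability]\label{thm:epi}
Let Assumption~\ref{asm:standing} and \eqref{eq:R} hold, and let $\bar w\in\partial G(\bar x)$. Then $G$ is strictly twice epi-differentiable at $\bar x$ for $\bar w$. If $\mu=v_1\lambda+v_2\HH^{d-1}|_\ZZ$ with $v_1\in L^1(\lambda)$ and $v_2\in L^1(\HH^{d-1}|_\ZZ)$, then
\begin{equation}\label{eq:formula}
\frac12G''(\bar x,\bar w;\mu)
=\frac12\int_\ZZ\frac{\abs{\nabla\bar w}}{2a}v_2^2\dd\HH^{d-1}
+\int_\Omega\Bigl(\frac12j_0''(\bar w;\cdot)\Bigr)^{\!\star}(v_1)\dd\lambda\in[0,\infty].
\end{equation}
For every other $\mu\in\MM(\Omega)$, we have $G''(\bar x,\bar w;\mu)=+\infty$.
\end{theorem}

\begin{proof}
Fix $\mu\in\MM(\Omega)$ and $t_k\searrow0$, and put
\[
I(\mu):=E_0^+(\mu)+E_0^-(-\mu)=E_0^+(\mu_+)+E_0^-(\mu_-).
\]
Since $Q_t=+\infty$ outside $L^1(\lambda)$, \eqref{eq:split} and Lemma~\ref{lem:lower} give
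\[
\liminf_{k\to\infty}\tfrac12Q_{t_k}(h_k)\ge I(\mu)\qquad\text{whenever }h_k\wstar\mu .
\]
If $I(\mu)=\infty$, the constant sequence $h_k=\mu$ attains this bound. Otherwise, apply Lemma~\ref{lem:recovery} to $\mu_+$ with the upper sign and to $\mu_-$ with the lower sign. Call the resulting sequences $h_k^+,h_k^-\ge0$, and set $h_k:=h_k^+-h_k^-$. Then $h_k\wstar\mu$ and $\pm h_k\le h_k^\pm$, so
\[
\tfrac12Q_{t_k}(h_k)\le E_{t_k}^+(h_k^+)+E_{t_k}^-(h_k^-)\to I(\mu),
\qquad
\norm{h_k}\le\norm{h_k^+}+\norm{h_k^-}\to\norm{\mu}.
\]
The lower bound and the weak-$\star$ lower semicontinuity of the norm now give $\frac12Q_{t_k}(h_k)\to I(\mu)$ and $\norm{h_k}\to\norm{\mu}$. As $(t_k)$ was arbitrary, $G$ is strictly twice epi-differentiable with $\frac12G''(\bar x,\bar w;\cdot)=I$.

It remains to evaluate $I$. If $I(\mu)<\infty$, then $\mu_\pm\ll\rho^\pm$ by \eqref{eq:chi}, so $\mu$ has densities $v_1,v_2$ as in the statement. For any $\mu$ with such densities, \eqref{eq:chi} and $\lambda(\ZZ)=0$ yield
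\[
E_0^\pm(\mu_\pm)=\frac12\int_\ZZ\frac{\abs{\nabla\bar w}}{2a}(v_2)_\pm^2\dd\HH^{d-1}
+\int_\Omega\frac{(v_1)_\pm^2}{2\kappa^\pm}\dd\lambda ,
\]
with $0/0:=0$ and $c/0:=\infty$ for $c>0$. Adding the two signs gives \eqref{eq:formula}, because the conjugate of $s\mapsto\frac12j_0''(\bar w;s)=\frac12\kappa^+s_+^2+\frac12\kappa^-s_-^2$ is $v\mapsto v_+^2/(2\kappa^+)+v_-^2/(2\kappa^-)$.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:epi} contains \cite[Theorem~4.13]{WW22}, where two further hypotheses on $g$ and $\bar w$ are made. The first requires $j_0''(r;1)$ and $j_0''(r;-1)$ to be comparable, locally uniformly in $r$, wherever both are non-zero. We do not need it, since $\mu_+$ and $\mu_-$ are recovered separately. The second is \eqref{eq:S}, or, in \cite[Theorem~4.8]{WW22}, its consequence $\int_\ZZ\abs{\nabla\bar w}^{-1}\dd\HH^{d-1}<\infty$. We do not need it, since $\rho^\pm$ only has to be finite on compact sets.
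\end{remark}

\subsection{No-gap conditions}

From here on, we use \eqref{eq:S} in place of \eqref{eq:R}. The next estimate corresponds to \cite[Lemma~4.9]{WW22} and, in the bang-bang case, to \cite[Proposition~2.7]{CWW}.

\begin{lemma}\label{lem:growth}
Suppose that \eqref{eq:S} holds and that $\bar w\in\partial G(\bar x)$. Then there is $K>0$ with
\[
G(x)-G(\bar x)-\dual{\bar w}{x-\bar x}\ge\frac{1}{2K}\norm{x-\bar x}^2
\qquad\forall x\in\MM(\Omega),\ \norm{x-\bar x}\le K\eta .
\]
\end{lemma}

\begin{proof}
We may assume $x\in L^1(\lambda)$. Let $L>0$ be a Lipschitz constant of $j_0'$ on $\{\abs{r}\le\sup\abs{\bar w}+\eta\}$. For $\tau\in[0,\eta]$, \eqref{eq:p} gives
\[
0\le u_\tau-u_{-\tau}\le2L\tau+\sum_{i=1}^m2a_i\chi_{\{\abs{\bar w-b_i}\le\tau\}} .
\]
By \eqref{eq:S}, $\norm{u_\tau-u_{-\tau}}\le K\tau$ with $K:=2L\lambda(\Omega)+2C\sum_ia_i$. Since $u_{-\tau}\le\bar x\le u_\tau$, the integrand in \eqref{eq:layer} is at least $\norm{x-\bar x}-K\tau$ for these $\tau$. Integrate over $0<\tau<\norm{x-\bar x}/K$.
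\end{proof}

The requirements on the smooth part are those of \cite[Assumption~4.11]{WW22}.

\begin{assumption}\label{asm:F}
The functional $F\colon\dom(G)\to\R$ has the derivative $F'(\bar x)=-\bar w$ and a second derivative $F''(\bar x)$ in the following sense. The bilinear form $F''(\bar x)$ on $\MM(\Omega)$ is bounded, $h\mapsto F''(\bar x)h^2:=F''(\bar x)(h,h)$ is sequentially weak-$\star$ continuous, and
\[
F(\bar x+t_kh_k)=F(\bar x)-t_k\dual{\bar w}{h_k}+\tfrac12t_k^2F''(\bar x)h_k^2+o(t_k^2)
\]
whenever $t_k\searrow0$, $(h_k)$ converges weak-$\star$, and $\bar x+t_kh_k\in\dom(G)$.
\end{assumption}

We write $\Phi:=F+G$ on $\dom(G)$ and $\Phi:=+\infty$ elsewhere.

\begin{theorem}[no-gap second-order conditions]\label{thm:nogap}
Let Assumptions~\ref{asm:standing} and~\ref{asm:F} and condition \eqref{eq:S} hold. Then
\begin{equation}\label{eq:SSC}
F''(\bar x)\mu^2+G''(\bar x,\bar w;\mu)>0\qquad\forall\mu\in\MM(\Omega)\setminus\{0\}
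\end{equation}
is equivalent to the existence of $c,\varepsilon>0$ with
\begin{equation}\label{eq:QG}
\Phi(x)\ge\Phi(\bar x)+\frac c2\norm{x-\bar x}^2\qquad\forall x\in\MM(\Omega),\ \norm{x-\bar x}\le\varepsilon .
\end{equation}
If $\bar x$ is merely a local minimizer, then \eqref{eq:SSC} holds with ``$\ge$'' in place of ``$>$''.
\end{theorem}

\begin{proof}
For $t_k\searrow0$ and $h_k\wstar\mu$, Assumption~\ref{asm:F} gives
\begin{equation}\label{eq:expansion}
\frac{\Phi(\bar x+t_kh_k)-\Phi(\bar x)}{t_k^2/2}=Q_{t_k}(h_k)+F''(\bar x)\mu^2+o(1),
\end{equation}
where both sides are $+\infty$ if $\bar x+t_kh_k\notin\dom(G)$.

Let \eqref{eq:QG} hold with some $c\ge0$. Since $(h_k)$ is bounded, the left-hand side of \eqref{eq:expansion} is at least $c\norm{h_k}^2$ for large $k$. Taking the limit inferior and then the infimum over all sequences, we get
\begin{equation}\label{eq:SNC}
F''(\bar x)\mu^2+G''(\bar x,\bar w;\mu)\ge c\norm{\mu}^2\qquad\forall\mu\in\MM(\Omega).
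\end{equation}
This proves \eqref{eq:SSC} if $c>0$, and the last assertion if $c=0$.

Conversely, let \eqref{eq:SSC} hold. Then $\bar w\in\partial G(\bar x)$. Otherwise $Q_1(h)<0$ for some $h\ne0$, and convexity would give $Q_t(h)\le Q_1(h)/t\to-\infty$ as $t\searrow0$, contrary to \eqref{eq:SSC}.

Suppose that \eqref{eq:QG} fails for all $c,\varepsilon>0$. Then there are $t_k\searrow0$ and $h_k$ with $\norm{h_k}=1$ for which the left-hand side of \eqref{eq:expansion} is less than $1/k$. Since $C_0(\Omega)$ is separable, we may pass to a subsequence with $h_k\wstar\mu$. Consequently,
\[
F''(\bar x)\mu^2+\liminf_{k\to\infty}Q_{t_k}(h_k)\le0 .
\]
By \eqref{eq:SSC}, this forces $\mu=0$, and hence $\liminf_kQ_{t_k}(h_k)\le0$. But Lemma~\ref{lem:growth} gives $Q_{t_k}(h_k)\ge1/K$ for large $k$, a contradiction.
\end{proof}

Since $\dom(G)\subset L^1(\lambda)$, inequality \eqref{eq:QG} is quadratic growth in $L^1(\lambda)$. Thus Theorem~\ref{thm:nogap} contains \cite[Theorem~4.14]{WW22}. That the equivalence does not depend on the formula for $G''$ was already observed in \cite[Remark~4.15]{WW22}.

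\section{An example}\label{sec:example}

The following bang-bang example separates the roles of \eqref{eq:R} and \eqref{eq:S}. Let $\Omega=(0,1)$, let $g$ be the indicator function of $[-1,1]$, and take
\[
\bar w(\omega)=\omega^3\sin(\pi/\omega),\qquad\bar x=\operatorname{sign}\bar w .
\]
Then $j(r)=\abs{r}$, $\bar w\in\partial G(\bar x)$, $\ZZ=\{1/n\mid n\ge2\}$, and $\abs{\bar w'(1/n)}=\pi/n$. Condition \eqref{eq:R} holds, but $\int_\ZZ\abs{\bar w'}^{-1}\dd\HH^0=\infty$, so \cite[Theorems~4.8 and~4.13]{WW22} do not apply. Theorem~\ref{thm:epi} shows that $G$ is strictly twice epi-differentiable with
\[
G''\Bigl(\bar x,\bar w;\sum_{n\ge2}c_n\delta_{1/n}\Bigr)=\sum_{n\ge2}\frac{\pi}{2n}c_n^2
\qquad\forall(c_n)\in\ell^1,
\]
where $\delta_{1/n}$ is the Dirac measure at $1/n$. On all other measures, $G''=+\infty$.

For the linear functional $F(x)=-\dual{\bar w}{x}$, condition \eqref{eq:SSC} is therefore satisfied. However, \eqref{eq:SNC}, whose derivation did not use \eqref{eq:S}, fails for every $c>0$: take $\mu=\delta_{1/n}$ with large $n$. So there is no quadratic growth, and \eqref{eq:S} cannot be replaced by \eqref{eq:R} in Theorem~\ref{thm:nogap}.

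\section{Conclusions and outlook}

The layer-cake formula reduces the second-order analysis of $G$ to first-order properties of the monotone curve $\tau\mapsto u_\tau$. Its one-sided derivatives at $\tau=0$, which are the measures $\rho^\pm$, determine the second subderivative. The bound $\norm{u_\tau-u_{-\tau}}\le K\tau$ closes the gap between the optimality conditions.

The proofs of Lemmas~\ref{lem:lower} and~\ref{lem:recovery} use nothing beyond the monotonicity of $p$ and the limit \eqref{eq:dq}. They therefore apply to any other class of integrands and functions $\bar w$ for which this limit can be established. The argument does depend on the order of the real line, and we have not addressed vector-valued controls.

\begin{thebibliography}{99}

\bibitem{BW} N.~Borchard and G.~Wachsmuth, \emph{Second-order conditions for spatio-temporally sparse optimal control via second subderivatives}, preprint, 2023.

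\bibitem{Casas} E.~Casas, \emph{Second order analysis for bang-bang control problems of PDEs}, SIAM J. Control Optim. 50 (2012), 2355--2372.

\bibitem{CWW} E.~Casas, D.~Wachsmuth, and G.~Wachsmuth, \emph{Sufficient second-order conditions for bang-bang control problems}, SIAM J. Control Optim. 55 (2017), 3066--3090.

\bibitem{CW18} C.~Christof and G.~Wachsmuth, \emph{No-gap second-order conditions via a directional curvature functional}, SIAM J. Optim. 28 (2018), 2097--2130. arXiv:1707.07579.

\bibitem{CW20} C.~Christof and G.~Wachsmuth, \emph{Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators}, Appl. Math. Optim. 81 (2020), 23--62. arXiv:1711.02720.

\bibitem{EGJK} W.~Ehm, T.~Gneiting, A.~Jordan, and F.~Kr\"uger, \emph{Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings}, J. R. Stat. Soc. Ser. B 78 (2016), 505--562. arXiv:1503.08195.

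\bibitem{FJ} F.~Fuica and N.~Jork, \emph{On quantitative sufficient second-order optimality conditions for elliptic optimal control problems}, 2026. arXiv:2608.14525.

\bibitem{LV} F.~Liese and I.~Vajda, \emph{On divergences and informations in statistics and information theory}, IEEE Trans. Inform. Theory 52 (2006), 4394--4412.

\bibitem{RW} M.~D.~Reid and R.~C.~Williamson, \emph{Information, divergence and risk for binary experiments}, J. Mach. Learn. Res. 12 (2011), 731--817.

\bibitem{Roc71} R.~T.~Rockafellar, \emph{Integrals which are convex functionals, II}, Pacific J. Math. 39 (1971), 439--469.

\bibitem{Roc00} R.~T.~Rockafellar, \emph{Second-order convex analysis}, J. Nonlinear Convex Anal. 1 (2000), 1--16.

\bibitem{Schervish} M.~J.~Schervish, \emph{A general method for comparing probability assessors}, Ann. Statist. 17 (1989), 1856--1879.

\bibitem{W26} Wachsmuth, \emph{Second-order conditions for bang-bang control of elliptic equations in arbitrary dimensions}, as cited in \cite{FJ}.

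\bibitem{WW22} D.~Wachsmuth and G.~Wachsmuth, \emph{Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$}, J. Nonsmooth Anal. Optim. 3 (2022), 8733. doi:10.46298/jnsao-2022-8733.

\bibitem{WW25} D.~Wachsmuth and G.~Wachsmuth, \emph{Continuous differentiability of the signum function and Newton's method for bang-bang control}, 2025. arXiv:2509.24829.

\bibitem{WWalter} G.~Wachsmuth and D.~Walter, \emph{No-gap second-order conditions for minimization problems in spaces of measures}, 2024. arXiv:2403.12001.

\end{thebibliography}

\end{document}
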